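Claude

*Autonomous unpublished manuscript*

*Research Note*

# Hardness of Equilibrium Values and Ideal Shaping Potentials for General-Sum Stochastic Games

## Abstract

The ideal potential for reward shaping in a stochastic game is the value function of a Nash equilibrium. We prove that computing such a value to a given number of bits is PPAD-hard, even when any equilibrium in history-dependent policies is accepted and the number of players, the number of actions and the discount factor are all fixed. The same holds for approximate subgame-perfect equilibria. When the number of players is part of the input, but only two move in each state, the problem for Nash equilibria is $\mathrm{FIXP}_a$-complete.

## 1. Introduction

A reinforcement learner has difficulty judging an action whose reward arrives many steps later. Potential-based shaping brings this information forward by adding the discounted change of a potential function to each reward. If the potential is the true value function, the shaped reward already accounts for every later consequence of an action. One would therefore like to know whether such a potential can be computed.

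Ng, Harada, and Russell (1999) proved that potential-based shaping preserves the optimal policies of a Markov decision process (MDP). Lu, Schwartz, and Givigi (2011) and Devlin and Kudenko (2011) proved that it preserves the Nash equilibria of a general-sum stochastic game. Devlin and Kudenko (2012) let the potential depend on time, and Forbes et al. (2024) let it depend on the history. Lu et al. also observed that an equilibrium value function turns the shaped game into a collection of one-step games, and they proposed approximating this function as the goal of reward design. In an MDP or a zero-sum game with a fixed discount factor, value iteration computes it to any number of bits in polynomial time.

Zinkevich, Greenwald, and Littman (2005) showed that value iteration may cycle in a general-sum game. Deng et al. (2023) placed approximate stationary equilibria in PPAD, and Filos-Ratsikas et al. (2021) placed exact ones in FIXP. Daskalakis, Golowich, and Zhang (2023) and Jin, Muthukumar, and Sidford (2023) proved that stationary equilibria are PPAD-hard to find in turn-based games. Hansen and Nie (2025) sharpened this result, and Farina et al. (2026) obtained it for coarse correlated equilibria with a single controller. History dependence can remove hardness, as Littman and Stone (2005) showed for two-player repeated games. Borgs et al. (2010) showed that three-player repeated games remain hard.

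These hardness results either require a stationary equilibrium or place a large matrix game inside one state. Shaping does not require stationarity, and in many applications each player has only a few actions. In this note we prove hardness without either assumption. Our games are deterministic, every state is at most a $5\times5$ matrix game, and the value of *every* Nash equilibrium reveals a solution of a given fixed-point problem. To our knowledge, no such result was known for unrestricted policies with fixed numbers of players and actions.

The proof borrows several ideas. Equilibria of games with a single surviving history were studied as orbits by Solan and Vieille (2001). Arithmetic by game gadgets goes back to Daskalakis, Goldberg, and Papadimitriou (2009) and Etessami and Yannakakis (2010). Our central construction is self-stabilizing in the sense of Dijkstra (1974), and it uses pairs of thresholds as in the purification gate of Deligkas et al. (2022). The closest hardness results for dynamics that we know concern limit cycles (Papadimitriou & Vishnoi, 2016) and fixed sets of polynomial size (Anagnostides et al., 2026).

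## 2. Framework of Stochastic Games

In this section we introduce games, potentials, fixed-point problems and programs. Norms are maximum norms, $t^+=\max(t,0)$, and $\operatorname{clip}(t)=\min(t^+,1)$, applied to vectors coordinatewise. We write poly for a polynomial in the input size.

### 2.1 Stochastic Games

A stochastic game has $n$ players and finitely many states, including an initial state $s_0$ and a terminal state. In a nonterminal state $s$, player $i$ chooses an action from a finite set $A_i(s)$. The joint action determines the rewards $r_i$ and the distribution of the next state. These data are given as rational tables, and the rational discount factor $\gamma\in(0,1)$ is fixed.

A player with more than one action in a state is a *mover* there. We call a game *elementary* if its transitions are deterministic, its rewards lie in $[-3,3]$, and each state has at most two movers, with at most five actions each.

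A history $h$ is a feasible sequence of states and joint actions from $s_0$ to a current state. A policy assigns a mixed action to every nonterminal history, and players randomize independently. Let $V_i^\pi(h)$ be player $i$'s expected reward after $h$ under the joint policy $\pi$, discounted from the end of $h$. Consider the condition

$$V_i^{\pi}(h)\ \ge\ V_i^{\pi_i',\pi_{-i}}(h)-\varepsilon\quad\text{for all players } i \text{ and all policies }\pi_i'. \tag{1}$$

The joint policy is a *Nash equilibrium* if (1) holds at $h=s_0$ with $\varepsilon=0$. It is *$\varepsilon$-perfect* if (1) holds at every history (Mailath, Postlewaite, & Samuelson, 2005).

### 2.2 Ideal Potentials

A potential $\Phi$ is a bounded function from histories to $\mathbb R^n$ that vanishes at terminal histories. When $h$ is extended to $h'$, player $i$ receives the shaping reward $\gamma\Phi_i(h')-\Phi_i(h)$. These rewards telescope, so every value $V^\pi(h)$ becomes $V^\pi(h)-\Phi(h)$ and the equilibria do not change.

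The *one-step game* at $h$ gives player $i$, under the joint action $a$, the payoff

$$E\left[r_i+\gamma\Phi_i(h')\mid h,a\right]-\Phi_i(h). \tag{2}$$

We call $\Phi$ *$\varepsilon$-ideal* if every one-step game has an $\varepsilon$-equilibrium whose payoffs all lie in $[-\varepsilon,\varepsilon]$. For $\varepsilon=0$, this is the property of equilibrium value functions noted by Lu et al. (2011).

The value function of an $\varepsilon$-perfect equilibrium is $\varepsilon$-ideal, by (1) applied to deviations at a single history. Conversely, let $\Phi$ be $\varepsilon$-ideal and let the players follow these one-step equilibria. Each then expects a shaped reward of at least $-\varepsilon$ per step, and a deviator expects at most $2\varepsilon$. Hence this myopic play is $3\varepsilon/(1-\gamma)$-perfect.

### 2.3 Fixed-Point Problems

The class PPAD (Papadimitriou, 1994) captures the search for a point that a continuous map almost fixes. The class $\mathrm{FIXP}_a$ (Etessami & Yannakakis, 2010) captures the search for a point near an exact fixed point of a map given by an algebraic circuit. We use the following results, in which $m$ is given in unary.

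- **(F1)** Let $\varphi:[0,1]^2\to[0,1]^2$ be given by a circuit of rational affine operations, maxima and minima. Finding $x$ with $\|x-\varphi(x)\|\le2^{-m}$ is PPAD-hard (Mehta, 2014; see also Fearnley et al., 2023). The same task is in PPAD for polynomial-time computable self-maps of a polytope with Lipschitz constant $2^{\mathrm{poly}}$ (Etessami & Yannakakis, 2010).
- **(F2)** Finding a point within $2^{-m}$ of a Nash equilibrium of a three-player matrix game is $\mathrm{FIXP}_a$-complete (Etessami & Yannakakis, 2010).
- **(F3)** Suppose a set of reals is defined by a formula of polynomial length with two blocks of quantifiers and integer polynomials of bounded degree. Then it has a quantifier-free definition by integer polynomials whose coefficients have $2^{\mathrm{poly}}$ bits (Basu, Pollack, & Roy, 2006, Chapter 14).

### 2.4 Register Programs

A *program* has registers $z_1,\dots,z_N\in[0,1]$ and a finite list of instructions of the forms

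$$z_l:=\operatorname{clip}(\ell(z)),\qquad z_l:=z_iz_j,\qquad z_l:=\operatorname{test}(\ell(z)), \tag{3}$$

where $\ell$ is a rational affine function. In a *$\delta$-execution*, a test returns $1$ if $\ell(z)>\delta$, returns $0$ if $\ell(z)<-\delta$, and otherwise may return any number in $[0,1]$. After each instruction, every register may also be moved by at most $\delta$ within $[0,1]$.

A *$\delta$-orbit* is a sequence $\dots,z^{-2},z^{-1},z^0$, infinite in the past, in which each term arises from the previous one by a $\delta$-execution of the whole list. We call $z^0$ its *end*.

A program without tests *computes* $f:[0,1]^d\to[0,1]^d$ if its exact execution on $(x,0,\dots,0)$ leaves $f(x)$ in the first $d$ registers. Such an $f$ has Lipschitz constant $2^{\mathrm{poly}}$. By an affine encoding, registers can hold signed numbers from any prescribed bounded interval. Sums, products, maxima and minima of such numbers need only constantly many scratch registers.

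## 3. Computing Potentials in General-Sum Stochastic Games

We consider three problems. The input is an elementary game and an integer $k$ in unary. The output is a rational vector within $2^{-k}$ of

- **(P1)** $\Phi(s_0)$ for some $2^{-k}$-ideal potential $\Phi$;
- **(P2)** $V^\pi(s_0)$ for some $2^{-k}$-perfect equilibrium $\pi$;
- **(P3)** $V^\pi(s_0)$ for some Nash equilibrium $\pi$.

The potential or equilibrium may be chosen freely and need not have a finite description.

**Theorem 1.** *There is an absolute constant $n_0$ such that the following hold for every fixed rational $\gamma\in(0,1)$.*

- *(Fixed number of players) For elementary games with $n_0$ players, (P1), (P2) and (P3) are PPAD-hard. Problems (P1) and (P2) are polynomial-time equivalent to the PPAD-complete problems.*
- *(Arbitrary number of players) For elementary games, (P3) is $\mathrm{FIXP}_a$-complete.*

Lemmas 1 and 2 build a game whose equilibrium values are ends of orbits of a given program. Such an orbit need not be constant or periodic, and it has no first term at which the program could be initialized. Lemma 3 gives a program whose orbits nevertheless all end with an approximate fixed point in memory. Lemma 4 keeps the number of registers constant.

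### 3.1 Games That Execute Programs

A *stage* is a state with two movers, a reader $i$ and a partner $j$, whose mixed actions we denote by $x$ and $y$. Each has the actions $\mathsf R,\mathsf P_0,\mathsf P_1,\mathsf S_0,\mathsf S_1$. The joint action $(\mathsf R,\mathsf R)$ continues the game, and every other joint action ends it. Let $y_{\mathsf R},y_{\mathsf P},y_{\mathsf S}$ be the probabilities of the three letters, and put

$$D(y)=3-9y_{\mathsf S},\qquad p(y)=\tfrac32\big(y(\mathsf P_1)+y(\mathsf S_1)\big). \tag{4}$$

The reader's expected rewards against $y$ are

$$3y_{\mathsf S}-1\ \text{ for }\mathsf R,\qquad bB\ \text{ for }\mathsf P_b,\qquad 1-3y_{\mathsf R}+bB\ \text{ for }\mathsf S_b. \tag{5}$$

The partner's rewards are the same, with $x$ in place of $y$ and $B'$ in place of $B$. In a *plain stage*, $B=B'=0$. In an *amplifier* with parameter $c\in[0,1]$,

$$B=\sigma\big(D(y)-c\,p(y)\big),\qquad B'=\sigma\big(p(x)-\tfrac12\big),\qquad \sigma=10^{-3}. \tag{6}$$

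These expressions are affine in the opponent's mixed action, so they define reward tables. All entries lie in $[-3,3]$.

**Lemma 1.** *Add a vector $w$ with $\|w\|\le0.01$ to the payoffs of $(\mathsf R,\mathsf R)$. There is an absolute constant $C$ such that every $\varepsilon$-equilibrium $(x,y)$ with $0\le\varepsilon\le1/C$ has the following properties.*

*(a) $|x_{\mathsf R}y_{\mathsf R}-1/9|\le C\varepsilon$ and $p(y)\le1+C\varepsilon$.*

*(b) In a plain stage, both movers' payoffs and $D(x)D(y)-w_iw_j$ are at most $C\varepsilon$ in absolute value.*

*(c) In an amplifier, $w_i-c\,p(y)>C\varepsilon$ implies $p(y)\ge1-C\varepsilon$, and $w_i-c\,p(y)<-C\varepsilon$ implies $p(y)\le C\varepsilon$.*

*Proof.* Add $y_{\mathsf R}-y_{\mathsf S}$ to all of the reader's payoffs, and do likewise for the partner. This changes no incentives. Without $w$, $B$ and $B'$, the result is the zero-sum game rock-paper-scissors, in which the three letters earn

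$$y_{\mathsf S}-y_{\mathsf P},\qquad y_{\mathsf R}-y_{\mathsf S},\qquad y_{\mathsf P}-y_{\mathsf R}. \tag{7}$$

The omitted terms change each entry by at most $0.01$, so each mover's regret in this game is at most $\varepsilon+0.02$. Let $\mu(y)\ge0$ be the largest number in (7). The two regrets sum to $\mu(x)+\mu(y)$, so $\mu(y)\le0.05$.

The numbers in (7) sum to zero and therefore lie in $[-2\mu(y),\mu(y)]$. Each letter's probability differs from $1/3$ by one third of the difference of two of them. Thus every letter has probability at least $1/4$, for both movers.

It follows that the best action of each letter is within $4\varepsilon$ of a best response. In the original payoffs, the numbers

$$3y_{\mathsf S}-1+y_{\mathsf R}w_i,\qquad B^+,\qquad 1-3y_{\mathsf R}+B^+$$

are therefore within $4\varepsilon$ of one another. Hence the reader's payoff is $B^++O(\varepsilon)$, and

$$y_{\mathsf R}=\tfrac13+O(\varepsilon),\qquad D(y)=w_i-3B^++O(\varepsilon). \tag{8}$$

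The same holds with the movers exchanged. This proves (a) and (b).

In an amplifier, (6) and (8) give $w_i-c\,p(y)=B/\sigma+3B^++O(\varepsilon)$. If this exceeds $C\varepsilon$ and $C$ is large enough, then $B>100\varepsilon$. The reader then puts probability at most $0.01$ on $\mathsf P_0$ and $\mathsf S_0$, so $p(x)\ge3/4$ and $B'\ge\sigma/4$. The partner puts at most $4\varepsilon/\sigma$ on these actions, so $p(y)\ge1-O(\varepsilon)$.

In the opposite case we obtain in turn $B<-100\varepsilon$, $p(x)\le1/4$, $B'\le-\sigma/4$ and $p(y)\le6\varepsilon/\sigma$. $\square$

For $c>0$, parts (a) and (c) give $p(y)=\operatorname{clip}(w_i/c)+O(\varepsilon/c)$. For $c=0$, they say that $p(y)$ is a test of $w_i$ with error $O(\varepsilon)$.

**Lemma 2.** *From a program with $N$ registers, one can construct in polynomial time an elementary game with $N+4$ players, a rational $K\ge1$ and rationals $u_1,\dots,u_N\in(0,1]$ with the following properties.*

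*(a) For every $\varepsilon$-ideal potential $\Phi$ with $0\le\varepsilon\le1/K$, there is a $K\varepsilon$-orbit whose end satisfies $|z_l^0-\Phi_l(s_0)/u_l|\le K\varepsilon$ for $l=1,\dots,N$.*

*(b) The value function of every Nash equilibrium is $0$-ideal.*

*Proof.* (*The Game*) There is one player for each register, together with a copy player, two accumulators and a helper. We specify a list of stages $G_1,\dots,G_L$ below. They are played cyclically in reverse order: play starts at $s_0=G_L$, proceeds down to $G_1$, and returns to $G_L$.

Between stages we insert constantly many states with no movers and no rewards, so that the discount from one stage to the next is some $\beta\le(1-\gamma)/500$. There is exactly one nonterminal history of each length.

Let $\Phi$ be $\varepsilon$-ideal. It is bounded, so (2) gives $\|\Phi(h)\|\le(3+\varepsilon)/(1-\gamma)$ at every history. At a stage, the continuation term of (2) is $w=\beta\Phi'+O(\varepsilon)$, where $\Phi'$ is the potential at the next stage played. For large $K$ we have $\|w\|\le0.01$, and Lemma 1 applies. In particular, a player $l$ who does not move at this stage has potential

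$$\Phi_l=\tfrac{\beta}{9}\Phi'_l+E[r_l]+O(\varepsilon). \tag{9}$$

We regard each stage as computing $\Phi$ from $\Phi'$. Computation thus runs in the order $G_1,\dots,G_L$, and "next" refers to this cyclic order from now on.

(*Units*) Every player will move at least once per cycle. Fix a small $c>0$. Put $c_l=c^3$ for the copy player and $c_l=c$ for the others. After a given stage, let $q$ be the number of stages that pass before the next one in which $l$ moves. Define the current *unit* of $l$ as $c_l\beta^{-1}(9/\beta)^q$, and the *content* of $l$ as $\Phi_l$ divided by this unit.

Ignore errors for the moment. When $l$ moves, $w_l$ is $c_l$ times its content. When $l$ does not move, (9) shows that its content increases by $E[r_l]$ divided by its new unit. We can choose the rewards of nonmovers to be affine functions of $p(y)$ or of $D(x)D(y)$. Lemma 1 then supplies three operations.

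- *Clip $i$.* Use an amplifier with parameter $c_i$, followed by a plain stage. Both have reader $i$ and the helper as partner. The output $p(y)$ of the amplifier is the clipped content of $i$, and the plain stage sets the content of $i$ to zero.
- *Test $i$.* Do the same with parameter $0$. The output is a test of the content of $i$.
- *Multiply.* Use a plain stage whose movers are the two accumulators. This sets their contents to zero and adds their product, $D(x)D(y)/c^2$, to the copy player.

Clip and Test can add any rational affine function of their output to each nonmover. Multiply needs only small rewards, because the copy player's unit contains the factor $c^3$. Hence some $c=2^{-\mathrm{poly}}$ makes all units and all rewards of nonmovers at most $1$ in absolute value.

(*Instructions*) The cycle begins with two plain stages that set the four auxiliary players to zero. An instruction with target register $l$ is then executed as follows.

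For each register $i$, clip $i$, adding the output to the copy player and suitable affine functions of it to the accumulators. Then clip the copy player, adding the output back to $i$ unless $i=l$. After this pass, register $l$ is zero, and the accumulators hold either $(\ell(z),0)$ or the two factors. Finally, clip or test the first accumulator into $l$, or multiply and then clip the copy player into $l$. The accumulators and the copy player are again zero.

Each instruction is executed with error at most $2^{\mathrm{poly}}\varepsilon$, and it leaves all register contents within that distance of $[0,1]$. Let $z^{-t}$ be the clipped register contents at the $t$-th return of play to $s_0$, and let $u_l$ be the units at $s_0$. This proves (a) for some $K=2^{\mathrm{poly}}$.

(*Nash Equilibria*) Let $\pi$ be a Nash equilibrium and put $\Phi=V^\pi$. If a history is reached with positive probability, then $\pi$ plays an exact equilibrium of its one-step game, since otherwise a deviation at that history would be profitable. At a stage, $\|w\|\le3\beta/(1-\gamma)\le0.01$, so by Lemma 1 play continues with probability $1/9$. By induction, every nonterminal history is reached with positive probability. The expected one-step payoffs are zero by the definition of $V^\pi$. This proves (b). $\square$

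### 3.2 Programs That Reveal Fixed Points

A map without fixed points would yield a retraction of a ball onto its boundary, where a rotation could serve as a clock that never stops. Our map has fixed points, so the clock can stop, but only at a solution. We record the place where it stops. If it does not stop, we use it to restart an exhaustive search at regular intervals.

**Lemma 3.** *Let $f:[0,1]^d\to[0,1]^d$ be computed by a program with $N$ registers and no tests, and let $m\ge7$ be given in unary. Consider two cases:*

*(A) the program has only clip instructions and $\eta=2^{-m}$;*

*(B) $\eta=2^{-2^m}$.*

*In polynomial time one can construct a program with $O(N+d^2)$ registers and a rational $\delta$, positive in case (A) and zero in case (B). Certain blocks of $d$ registers are designated as candidates, and each has a flag register. At the end of every $\delta$-orbit, some flag is at least $3/4$, and every candidate $x$ whose flag is at least $1/4$ satisfies $\|x-f(x)\|\le500\eta$.*

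*Proof.* (*Constants*) By adding a coordinate on which $f$ is zero, we may assume that $d$ is even. For $z\in\mathbb R^d$ put

$$g(z)=\tfrac1{100}f(\operatorname{clip}(100z)),\qquad \rho(z)=\|z-g(z)\|. \tag{10}$$

Choose an integer $\Lambda=2^{\mathrm{poly}}$ such that $f$ is $(\Lambda-1)$-Lipschitz. Then $\rho$ is $\Lambda$-Lipschitz. Put

$$\omega=\frac{\eta}{100\Lambda},\qquad \tau=\frac{\omega^d}{100},\qquad T=\frac{20}{\tau}. \tag{11}$$

The grid $\Gamma=[0,0.01]^d\cap\omega\mathbb Z^d$ has at most $\omega^{-d}$ points. By Brouwer's theorem $g$ has a fixed point in $[0,0.01]^d$, so some point of $\Gamma$ has $\rho\le\eta$.

Suppose the program for $f$ has $J$ instructions, whose coefficients have common denominator $Q$. On inputs that are multiples of $\omega$, its outputs are multiples of $\omega Q^{-J}$ in case (A) and of $(\omega/Q)^{2^J}$ in case (B), by induction on the instructions. Let $\nu$ be one hundredth of this number. Then $\nu\le\omega$, and

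$$\rho(X)-\eta\in\nu\mathbb Z\quad\text{for all }X\in\Gamma. \tag{12}$$

In case (A), the constants $\eta,\omega,\tau,\nu$ have polynomially many bits. In case (B), the new program computes them at the start of each execution, using repeated squaring.

(*The Program*) The program stores a *clock* $z\in\mathbb R^d$, which we also view as $d/2$ complex numbers $\zeta_j$. It stores two *latches* $A_1,A_2\in\mathbb R^d$. It also stores a *searcher* $X\in\mathbb R^d$ for each $j$ and each of the eight directions

$$u\in\{1,\mathrm i,-1,-\mathrm i\}\cdot\{1,\ 1+\mathrm i\tau/8\}.$$

Latches and searchers are truncated to $[-1,1]^d$ after each update. One execution performs four steps.

1. For $a=1,2$, put $b=\operatorname{test}(a\eta-\rho(z))$ and $A_a:=bz+(1-b)A_a$.

2. For each searcher, put $b_1=\operatorname{test}(\rho(X)-\eta-\nu/2)$. For $l=1,\dots,d$, perform
$$X_l:=X_l+\omega b_l,\qquad b_{l+1}=\operatorname{test}(X_l-0.01-\omega/2),\qquad X_l:=X_l-(0.01+\omega)b_{l+1}.$$
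This moves $X$ to the next grid point unless $\rho(X)\le\eta$. Then multiply $X$ by $\operatorname{test}(\operatorname{Re}(\zeta_j\bar u))$. This resets $X$ to the origin when $\zeta_j$ is outside the half-plane facing $u$.

3. Put $\lambda=\operatorname{clip}(3-100\|z\|)$ and $s_l=2\operatorname{test}(z_l-g_l(z))-1$ for each $l$. Let $v$ be $z+0.04\lambda s$, truncated to $[-1,1]^d$. For each complex coordinate $\xi_j$ of $v$, put
$$\zeta_j:=(1+\mathrm i\tau)\,\max\{0.6,\ 4-10\|\xi_j\|\}\,\xi_j, \tag{13}$$
where $\|\xi_j\|=\max(|\operatorname{Re}\xi_j|,|\operatorname{Im}\xi_j|)$.

4. For each latch or searcher $Y$, write the candidate $\operatorname{clip}(100Y)$ and the flag $\operatorname{test}(4\eta-\rho(Y))$.

Scratch registers are initialized before use and are shared by all evaluations of $f$. This gives the stated number of registers.

(*Errors*) Every instruction other than a test has Lipschitz constant $2^{\mathrm{poly}}$. A $\delta$-execution therefore stays within some $e=2^{\mathrm{poly}}\delta$ of the error-free execution that uses the same test outputs. Call a test *decided* if its error-free argument exceeds $e$ in absolute value. We take the factor $2^{\mathrm{poly}}$ large enough that every decided test returns the correct bit.

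The program does not depend on $\delta$. In case (A) we can therefore choose $\delta=2^{-\mathrm{poly}}$ so that

$$\Lambda(T+2)e\le\nu/4, \tag{14}$$

which implies $e\le\tau/1000$. In case (B), $e=0$. Now fix a $\delta$-orbit, and let $z^t$ denote its clock at time $t\le0$.

(*The Clock*) The right side of (13) always has modulus at most $0.86$, so $\|z^t\|\le0.9$ for all $t$. It has modulus at least $0.06$ whenever $|\xi_j|\ge0.02$, as one sees by treating $\|\xi_j\|\le0.1$ and $\|\xi_j\|\ge0.1$ separately.

Call the clock *stuck* if $\rho(z)\le e$. Call it *running* in coordinate $j$ if $|\zeta_j|\ge0.05$. We need two facts.

First, if the clock is not stuck, then it is running at the next time. It suffices to show that $\|v\|\ge0.02$. If some $|z_l|\ge0.02$, then $s_l$ is the sign of $z_l$, because $g_l(z)\in[0,0.01]$. Hence $|v_l|\ge0.02$. Otherwise $\lambda=1$. Since the clock is not stuck, some test in step 3 is decided, and for that coordinate $|v_l|\ge0.04-0.02$.

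Second, if the clock is running in coordinate $j$, then it remains so, and the argument of $\zeta_j$ advances by an amount in $[\tau/2,2\tau]$. Indeed, $\|z\|\ge0.035$, so $\lambda=0$ and $v=z$. Equation (13) advances the argument by $\arctan\tau$, and the error changes it by at most $25e\le\tau/40$.

We now show that some latch or searcher has $\rho\le3\eta$ when step 4 of the last execution is reached.

(*Case 1: The Clock Is Not Running at Some Time in $[-T,0]$*) By the first fact, the clock was stuck at the preceding time. Let $t_0\in[-T-1,-1]$ be the last negative time at which it is stuck. The execution that reads $z^{t_0}$ copies it into both latches.

If $t_0<-1$, the following execution reads a clock that is not stuck. The arguments of its two latch tests differ by $\eta>2e$, so at least one test is decided. That latch either keeps its value or receives a point with $\rho\le2\eta$.

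At all later times the clock is running, so $\rho(z)\ge0.025$ and both latch tests return $0$. One latch thus ends within $(T+1)e$ of a point with $\rho\le2\eta$. By (14), it has $\rho\le3\eta$.

(*Case 2: The Clock Is Running Throughout $[-T,0]$*) By the second fact, the clock runs in a fixed coordinate $j$, and $\zeta_j$ makes more than a full turn between times $-T$ and $-1$. Choose $u_0\in\{1,\mathrm i,-1,-\mathrm i\}$ within angle $\pi/4$ of $\zeta_j$ at time $-1$. Consider the two searchers with directions $u_0$ and $u_0(1+\mathrm i\tau/8)$, and the last entry of $\zeta_j$ into their half-planes.

The angle between the two entry rays lies in $[\tau/10,\tau/8]$. During this passage, a half-plane test can be undecided only within angle $25e\le\tau/40$ of its entry ray. These two windows are disjoint, and they lie together in an arc shorter than $\tau/2$. Since the clock advances by at least $\tau/2$, it lands in at most one of them.

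A searcher whose window is missed is reset to the origin just before the entry. Its half-plane test then returns $1$ in all remaining executions, and their number is at least

$$\frac{\pi/4-\tau/8}{2\tau}\ \ge\ \omega^{-d}.$$

By induction, this searcher stays within $Te$ of the exact grid search. Indeed, as long as it does so, (12) and (14) show that the tests $b_1,\dots,b_{d+1}$ are decided and agree with those of the exact search. Each execution then adds an error of at most $e$. The exact search has enough steps to reach a point with $\rho\le\eta$, where it stays. The searcher therefore ends with $\rho\le2\eta$.

(*Flags*) In both cases some flag test returns $1$, so that flag is at least $3/4$. Conversely, a flag of at least $1/4$ implies $\rho(Y)\le4\eta+e$. By (10), the point $x=\operatorname{clip}(100Y)$ satisfies $\|x-f(x)\|\le100\rho(Y)$. The final error adds at most $\Lambda e$, and the total is at most $500\eta$. $\square$

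The next lemma combines the median argument of Fearnley et al. (2023) with the storage of a tape in one real number (Koiran, Cosnard, & Garzon, 1994).

**Lemma 4.** *Given $\varphi$ and $m$ as in (F1), one can construct in polynomial time a program that has only clip instructions, uses an absolute constant number of registers, and computes a map $f$ with $\|f(x)-\varphi(x)\|\le2^{-m}$ for all $x\in[0,1]^2$.*

*Proof.* A register can hold bits $b_1,\dots,b_J$ as $\sum_lb_l2^{-l}$. To fetch them, copy it to a register $t$ and repeat

$$b:=\operatorname{clip}\big(2^J(t-\tfrac12)+1\big),\qquad t:=\operatorname{clip}(2t-b).$$

The NAND of two bits is $\operatorname{clip}(2-b-b')$, and a bit is stored in an empty position by one addition. Hence any Boolean circuit can be evaluated with constantly many registers and polynomially many instructions.

Let $\Lambda$ be a Lipschitz constant of $\varphi$, and choose $q=\mathrm{poly}$ with $(\Lambda+1)2^{1-q}\le2^{-m}$. For each $a=0,\dots,4$ and each coordinate $x_l$, start from $t=(1-2^{-q})x_l+a2^{-q-3}$ and repeat $q$ times

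$$b:=\operatorname{clip}\big(2^{q+4}(t-\tfrac12)\big),\qquad t:=\operatorname{clip}(2t-b).$$

This yields the first $q$ binary digits of the starting value, unless its distance from a multiple of $2^{-q}$ is less than $2^{-q-4}$. For each coordinate, that happens for at most one $a$.

For at least three values of $a$, we thus obtain the digits of a point within $2^{1-q}$ of $x$. A Boolean circuit evaluates $\varphi$ there to within $2^{-q}$, giving a result within $2^{-m}$ of $\varphi(x)$. Let $f(x)$ be the coordinatewise median of the five results. $\square$

### 3.3 Proof of Theorem 1

*Proof.* (*Proof for a Fixed Number of Players*) Take an instance $(\varphi,m)$ of (F1). Lemma 4 gives a map $f$ within $2^{-m-2}$ of $\varphi$, computed with constantly many registers. Apply case (A) of Lemma 3 with $\eta=2^{-m-11}$, and then apply Lemma 2. The resulting game has an absolute constant number $n_0$ of players.

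Any answer to (P1), (P2) or (P3) is within $2^{-k}$ of $\Phi(s_0)$ for some $2^{-k}$-ideal potential $\Phi$. For (P2) this follows from Section 2.2, and for (P3) from Lemma 2(b).

Choose $k=\mathrm{poly}$ with $K2^{-k}\le\delta$. By Lemma 2(a), the answer determines the end of a $\delta$-orbit to within $(K+\max_l1/u_l)2^{-k}$. Increase $k$ until this is below both $1/8$ and $2^{-m-2}/\Lambda$, with $\Lambda$ as in Lemma 3.

Some candidate has an estimated flag above $1/2$. Let $x$ be the clipped estimate of any such candidate. Its true flag exceeds $1/4$, so

$$\|x-\varphi(x)\|\le500\eta+2^{-m-2}+2^{-m-2}\le2^{-m}. \tag{15}$$

Thus all three problems are PPAD-hard.

(*Proof for an Arbitrary Number of Players*) Take an instance of (F2), with payoffs scaled to $[0,1]$. Let $v(y)$ list the expected payoffs of all pure actions against the mixed profile $y$, and let $\Pi$ be the Euclidean projection onto the product of the three simplices. As in Etessami and Yannakakis (2010), the Nash equilibria are the fixed points of

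$$f(x)=\Pi\big(\Pi x+v(\Pi x)\big). \tag{16}$$

On one simplex, $(\Pi y)_l=(y_l-\theta)^+$. Here $\theta=\max_a(\Sigma_a-1)/a$, and $\Sigma_a$ is the sum of the $a$ largest entries of $y$. Sorting needs only maxima and minima, and all intermediate values are polynomially bounded. Hence a program of polynomial size without tests computes $f$.

Consider the numbers $\alpha\in(0,1]$ such that every $x$ with $\|x-f(x)\|\le\alpha$ lies within $2^{-m-1}$ of a fixed point. By compactness, they form a nonempty interval with left endpoint $0$. With a variable for each intermediate value, this interval is defined by a formula as in (F3). Its right endpoint is therefore a root of a nonzero integer polynomial whose coefficients have $2^{\mathrm{poly}}$ bits, so it is at least $2^{-2^{\mathrm{poly}}}$. This is the usual almost-implies-near argument (Etessami et al., 2014).

Apply case (B) of Lemma 3 with $500\eta$ in this interval, and then apply Lemma 2. The value of every Nash equilibrium of the resulting game determines the end of a $0$-orbit. For a suitable $k=\mathrm{poly}$, an answer to (P3) gives its registers to within $\min(1/8,2^{-m-1})$. Any estimated candidate whose estimated flag exceeds $1/2$ is then within $2^{-m}$ of a Nash equilibrium of the three-player game, and such a candidate exists. Thus (P3) is $\mathrm{FIXP}_a$-hard.

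(*Proof of the Upper Bounds*) It suffices to find stationary equilibria, for which the argument is known (Deng et al., 2023; Filos-Ratsikas et al., 2021). Take a stationary joint policy $\pi$ and a table $V$ with entries bounded by $3/(1-\gamma)$. In each state, form the matrix game with continuation values $V$. Replace $V$ by the expected payoffs of $\pi$ in these games, and update $\pi$ as in (16).

This defines a self-map of a polytope, given by an algebraic circuit of polynomial size with Lipschitz constant $2^{\mathrm{poly}}$. At a fixed point, $V$ is a $0$-ideal potential and is the value function of the Nash equilibrium $\pi$. Hence (P3) is in $\mathrm{FIXP}_a$.

At a point that is moved by at most $\alpha$, the table $V$ is $(\mathrm{poly}\cdot\alpha)$-ideal, with $\pi$ as its one-step equilibria, and $\|V-V^\pi\|\le\alpha/(1-\gamma)$. By Section 2.2 and (F1), problems (P1) and (P2) reduce to a problem in PPAD. $\square$

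For exact equilibria, even a rough approximation carries hard information.

**Corollary 1.** *Suppose a given action of a three-player matrix game has probability at most $1/3$ in every Nash equilibrium, or at least $2/3$ in every Nash equilibrium. Deciding which case holds reduces to solving (P3) with error $1/4$.*

*Proof.* Use the second reduction with $m=5$, and let $x_1$ be the coordinate of the given action. Extend the program to compute the maximum, over all candidates, of

$$\min\{\operatorname{clip}(2\cdot\text{flag}-\tfrac12),\ \operatorname{clip}(10x_1-4.5)\}$$

in a register $l$. At the end of every $0$-orbit, this register is $0$ in the first case and $1$ in the second.

Start the game with one more amplifier, followed by the usual states without movers. It has reader $l$ and parameter $\beta u_l$, and it pays $p(y)$ to a nonmover. The proof of Lemma 2(b) still applies. By Lemma 1, that nonmover's value is within $1/900$ of the required bit. $\square$

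Etessami and Yannakakis (2010) showed that this decision problem is at least as hard as the square-root sum problem and PosSLP, neither of which is known to be in NP.

Theorem 1 is consistent with two familiar algorithms. Backward induction over $O(k)$ steps finds, in polynomial time, a joint policy that satisfies (1) at $s_0$ with $\varepsilon=2^{-k}$. The hardness begins when this guarantee must also hold at later histories, or when the payoff must be close to that of an exact equilibrium.

For a fixed number of players, an $\varepsilon$-ideal potential can also be found in time polynomial in the game size and $1/\varepsilon$, by the elimination method of Abreu, Pearce, and Stacchetti (1990). One attaches a grid of payoff vectors of mesh $\varepsilon/2$ to each state. One then repeatedly deletes every vector for which no choice of surviving continuation vectors meets the condition in Section 2.2. The rounded values of a stationary equilibrium are never deleted. Thus the first part of Theorem 1 cannot hold for (P1) and (P2) at inverse-polynomial precision, unless PPAD is solvable in polynomial time.

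## 4. Conclusion

An equilibrium value function is the potential that reduces a stochastic game to one-step games. We proved that computing this potential at a single state is PPAD-hard, whichever equilibrium is chosen and however its policies depend on the history. This holds with fixed numbers of players and actions and with any fixed discount factor. With arbitrarily many players, the problem is exactly as hard as approximating a fixed point of an algebraic map.

We did not optimize the constant $n_0$, and the proof does not cover two players or a public correlation device. The complexity of those cases is left open.

## References

Abreu, D., Pearce, D., & Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica, 58*.

Anagnostides, I., Daskalakis, C., Farina, G., Golowich, N., Sandholm, T., & Zhang, B. H. (2026). On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665.

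Basu, S., Pollack, R., & Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry* (2nd ed.). Springer.

Borgs, C., Chayes, J., Immorlica, N., Kalai, A. T., Mirrokni, V., & Papadimitriou, C. (2010). The myth of the folk theorem. *Games and Economic Behavior, 70*.

Daskalakis, C., Goldberg, P. W., & Papadimitriou, C. H. (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing, 39*.

Daskalakis, C., Golowich, N., & Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. In *COLT*.

Deligkas, A., Fearnley, J., Hollender, A., & Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. In *FOCS*.

Deng, X., Li, N., Mguni, D., Wang, J., & Yang, Y. (2023). On the complexity of computing Markov perfect equilibrium in general-sum stochastic games. *National Science Review, 10*.

Devlin, S., & Kudenko, D. (2011). Theoretical considerations of potential-based reward shaping for multi-agent systems. In *AAMAS*.

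Devlin, S., & Kudenko, D. (2012). Dynamic potential-based reward shaping. In *AAMAS*.

Etessami, K., Hansen, K. A., Miltersen, P. B., & Sørensen, T. B. (2014). The complexity of approximating a trembling hand perfect equilibrium of a multi-player game in strategic form. In *SAGT*.

Etessami, K., & Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing, 39*.

Farina, G., Kontogiannis, A., Panageas, I., & Pollatos, V. (2026). The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897.

Fearnley, J., Goldberg, P. W., Hollender, A., & Savani, R. (2023). The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM, 70*.

Filos-Ratsikas, A., Hansen, K. A., Høgh, K., & Hollender, A. (2021). FIXP-membership via convex optimization: Games, cakes, and markets. In *FOCS*.

Forbes, G. C., et al. (2024). Potential-based intrinsic motivation: Preserving optimality with complex, non-Markovian shaping rewards. arXiv:2410.12197.

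Hansen, K. A., & Nie, X. (2025). On the complexity of stationary Nash equilibria in discounted perfect information stochastic games. arXiv:2510.11550.

Jin, Y., Muthukumar, V., & Sidford, A. (2023). The complexity of infinite-horizon general-sum stochastic games. In *ITCS*.

Koiran, P., Cosnard, M., & Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science, 132*.

Littman, M. L., & Stone, P. (2005). A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems, 39*.

Lu, X., Schwartz, H. M., & Givigi, S. N. (2011). Policy invariance under reward transformations for general-sum stochastic games. *Journal of Artificial Intelligence Research, 41*. arXiv:1401.3907.

Mailath, G. J., Postlewaite, A., & Samuelson, L. (2005). Contemporaneous perfect epsilon-equilibria. *Games and Economic Behavior, 53*.

Mehta, R. (2014). Constant rank bimatrix games are PPAD-hard. In *STOC*.

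Ng, A. Y., Harada, D., & Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*.

Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences, 48*.

Papadimitriou, C. H., & Vishnoi, N. K. (2016). On the computational complexity of limit cycles in dynamical systems. In *ITCS*.

Solan, E., & Vieille, N. (2001). Quitting games. *Mathematics of Operations Research, 26*.

Zinkevich, M., Greenwald, A., & Littman, M. L. (2005). Cyclic equilibria in Markov games. In *NIPS*.
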